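# Optimal Bias and Coverage Error for Inference on Stochastic Tendency and Distribution Overlap under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Beck, Langthaler and Bathke proposed to compare two samples through the Mann–Whitney effect $\theta$ and the overlap index $I_2$, and derived asymptotic confidence regions for the pair. We determine how accurate such inference can be made. Let both sample sizes be of order $n$, let the slope of the ROC curve range over a Hölder ball of smoothness $s\ge0$, and put $b_n=(n\log n)^{-(s+2)/2}$. The smallest worst-case bias of a $[0,1]$-valued estimator of $I_2$ has order $b_n$. The smallest worst-case coverage error, counting deviations in both directions, has order $\sqrt n\,b_n$ for one-sided bounds of root-$n$ precision. It has order $nb_n^2$ for joint regions whose local power against overlap alternatives grows quadratically, as it does for a Wald ellipse. The lower bounds are not restricted to rank procedures. The upper bounds come from one randomized rank estimator, whose asymptotic covariance can be made arbitrarily close to that of the plug-in estimator. Finally, at any sample size, a test that rejects with probability exactly $\alpha$ whenever $\theta=I_2=1/2$ has power $\alpha$ against every absolutely continuous alternative with $\theta=1/2$.

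## 1 Introduction

The relative effect $\theta=P(X<Y)$ is unusually easy to infer. The Mann–Whitney statistic estimates it without bias, and comparing disjoint pairs of observations gives a binomial count, hence exact randomized confidence bounds. Since $\theta$ does not describe dispersion, Beck, Langthaler and Bathke [1] complemented it with the overlap index $I_2$ of Parkinson et al. [15]. They established joint asymptotic normality of the plug-in estimators and justified bootstrap confidence regions. The same pair has since been used to compare survival curves [11].

These guarantees are of first order. The estimator of $I_2$ is known to be biased [16]. Gnettner, Kirch and Nieto-Reyes [5], who study the index as a depth statistic, identified the term of order $1/n$ in the sum of its two versions when $F=G$. For smooth functions of means, such errors can be reduced to any polynomial order by Edgeworth corrections or bootstrap iteration [6]. One might therefore expect the same for $(\theta,I_2)$.

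We show that this expectation fails, and we find the best possible orders, including their logarithmic factors. The obstacle is the split at the median of $F$ in the definition of $I_2$. For absolutely continuous distributions whose ROC slope lies in a Hölder ball of smoothness $s$, the optimal worst-case errors are as follows. The three classes of procedures are defined in Section 2.

| Criterion | Optimal order | Case $s=0$ |
|---|---|---|
| Bias of a $[0,1]$-valued estimator | $(n\log n)^{-(s+2)/2}$ | $1/(n\log n)$ |
| Coverage error of a one-sided bound of root-$n$ precision | $n^{-(s+1)/2}(\log n)^{-(s+2)/2}$ | $1/(\sqrt n\log n)$ |
| Coverage error of a joint region of order two | $n^{-(s+1)}(\log n)^{-(s+2)}$ | $1/(n\log^2n)$ |

Thus, if the slope is merely continuous and bounded, the customary first-order rates can be improved by logarithmic factors only. The familiar refined errors, $O(n^{-1})$ for one-sided bounds and $O(n^{-2})$ for regions of order two, are uniformly attainable exactly when $s\ge1$.

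Several lines of earlier work are related. Doss and Sethuraman [4] showed that removing bias can force the variance to diverge. Hirano and Porter [8] ruled out asymptotically unbiased inference at points of nondifferentiability. In our setting the functional is differentiable and first-order inference is valid. Worst-case coverage error was studied by Hall and Jing [7] for means and by Calonico, Cattaneo and Farrell [3] for local polynomial regression. Our use of moment matching and Fourier approximation comes from nonsmooth functional estimation [2, 12], where the effective sample size $n\log n$ also occurs [9, 17]. There it governs the estimation risk, whereas here the risk is parametric and it governs the calibration.

Section 2 fixes the effect measures and accuracy criteria. Section 3 gives the lower bounds, and Section 4 the procedures that attain them. The proofs are collected in the Appendix.

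## 2 Effect Measures and Accuracy Criteria

We observe independent samples $X_1,\dots,X_n\sim F$ and $Y_1,\dots,Y_m\sim G$ from absolutely continuous distributions. In asymptotic statements, $n/m\to\nu\in(0,\infty)$. The level $\alpha\in(0,1)$ is fixed, and all procedures may be randomized.

**Definition 2.1.** With $v=2F-1$, the *relative effect* and the *overlap index* are
$$
\theta=\int F\,dG,\qquad I_2=1-\int|v|\,dG .
$$
We write $\Theta=(\theta,I_2)^\top$ and $\mathbf e=(0,1)^\top$.

By Fubini's theorem, this $I_2$ agrees with the one in [1, 15]. The plug-in estimator $\hat\Theta$ replaces $F$ and $G$ by the empirical distribution functions $\hat F_n$ and $\hat G_m$.

**Definition 2.2.** Fix $s\ge0$ and $B>1$. The class $\mathcal P_s$ consists of the pairs $(F,G)$ for which $F(Y)$ has a density $r$ on $[0,1]$ with $\|r\|_s\le B$. Here $r$ has $\lfloor s\rfloor$ continuous derivatives. The norm is $\max_{j\le\lfloor s\rfloor}\|r^{(j)}\|_\infty$, plus the Hölder seminorm of order $s-\lfloor s\rfloor$ of the last derivative if $s$ is not an integer.

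For positive densities, $r=(g/f)\circ F^{-1}$ is the ROC slope that appears in the assumptions of [1].

**Remark 2.1.** If $F=G$, then $n\hat F_n(Y_1)$ is uniform on $\{0,\dots,n\}$, so $\hat I_2$ has bias $-1/(2n+2)$ for even $n$. To describe the asymptotic covariance, put
$$
\varphi^\circ(x,y)=\bigl(\mathbf 1\{x<y\},\ 1-\operatorname{sgn}v(y)\operatorname{sgn}(y-x)\bigr)^\top .
$$
The U-statistic with this kernel differs from $\hat\Theta$ only through those $Y_j$ with $|v(Y_j)|\le2\|\hat F_n-F\|_\infty$. On $\mathcal P_s$ the difference is $O_P(1/n)$. Hence $\sqrt n(\hat\Theta-\Theta)$ has asymptotic covariance
$$
\Sigma=\operatorname{Cov}\int\varphi^\circ(X,y)\,dG(y)+\nu\operatorname{Cov}\int\varphi^\circ(x,Y)\,dF(x).
$$

A coin toss between the empty set and the whole plane has exact coverage. A lower bound on coverage error must therefore require that the procedure says something about $I_2$.

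**Definition 2.3.** The *coverage error* of a region $C_n\subset\mathbb R^2$ is
$$
\operatorname{CE}_n=\sup_{\mathcal P_s}\bigl|P(\Theta\in C_n)-(1-\alpha)\bigr| .
$$
A lower confidence bound $L_n$ for $I_2$ is identified with the region $\mathbb R\times[L_n,\infty)$. It has *root-$n$ precision* if, for some $x_0<\infty$,
$$
\liminf_n\inf_{\mathcal P_s}P\bigl(|L_n-I_2|\le x_0/\sqrt n\bigr)>0 .
$$
For general regions, put
$$
\Gamma(x)=\limsup_n\sup_{\mathcal P_s}P\bigl(\Theta-x\mathbf e/\sqrt n\in C_n\bigr).
$$
The regions are *informative* if $\Gamma(x)<1-\alpha$ for some $x>0$. They are *of order $q\in\{1,2,\dots\}$* if $\Gamma(x)\le1-\alpha-cx^q$ for some $c>0$ and all small $x>0$.

Suppose an estimator is uniformly asymptotically normal, with a bounded, uniformly nonsingular and uniformly consistently estimated covariance. Its one-sided Wald bounds are then of order one, and its Wald ellipses are of order two. So are all modifications that leave their local asymptotic coverage unchanged.

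## 3 Lower Bounds for Inference on the Overlap Index

### 3.1 Exact Procedures

Rank tests can be calibrated exactly under $F=G$. An exact confidence region requires calibration under the larger hypothesis $\theta=I_2=1/2$, whose complement is the consistency region described in [1, Remark 5.1]. This requirement removes all power against pure overlap alternatives.

**Theorem 3.1.** *Fix $n,m\ge1$, $s\ge0$ and $B>1$.*

*(a) No estimator of $I_2$ is unbiased on $\mathcal P_s$.*

*(b) Suppose a test rejects with probability exactly $\alpha$ at every pair in $\mathcal P_s$ with $\theta=I_2=1/2$. Then it rejects with probability exactly $\alpha$ at every absolutely continuous pair with $\theta=1/2$.*

*Proof.* Appendix A.2. ∎

For example, such a test has power $\alpha$ for $N(0,1)$ against $N(0,100)$, however large the samples are.

### 3.2 Bias and Coverage Error

We next ask how closely exactness can be approached. Put
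$$
b_n=(n\log n)^{-(s+2)/2},\qquad \delta_n=\sqrt n\,b_n .
$$

**Theorem 3.2.** *Let $s\ge0$ and $B>1$.*

*(a) All $[0,1]$-valued estimators $T_n$ satisfy $\liminf_n b_n^{-1}\sup_{\mathcal P_s}|ET_n-I_2|>0$.*

*(b) All lower confidence bounds of root-$n$ precision satisfy $\liminf_n\operatorname{CE}_n/\delta_n>0$.*

*(c) All regions of order $q$ satisfy $\liminf_n\operatorname{CE}_n/\delta_n^q>0$.*

*(d) For every informative sequence of regions, the conclusion of (c) holds with some finite $q$.*

*Proof.* Appendix A.3. ∎

The proof lets the density of $G$ oscillate on the scale $(n\log n)^{-1/2}$. The overlap index then depends on the phase at which the median of $F$ meets the oscillation, and the sample carries almost no information about that phase.

**Remark 3.1.** For each $n$ the proof uses a single $G$, so the bounds hold for arbitrary $m$. The pairs used have smooth positive densities and satisfy the assumptions of [1]. Parts (c) and (d) only examine whether $C_n$ contains $(1/2,1/2)$. They therefore also bound the level error of the corresponding tests of $\theta=I_2=1/2$.

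## 4 Simultaneous Inference with Optimal Accuracy

Bias correction alone does not attain these bounds for large $s$, because skewness and variance estimation also affect coverage. We remove those effects by adding a small amount of noise whose distribution is computed from the data.

**Theorem 4.1.** *For all $K,\varepsilon>0$ there are randomized rank statistics $\tilde\Theta_n=(\tilde\theta_n,\tilde I_n)^\top$ and symmetric $2\times2$ matrices $V_n$ with the following properties. They hold uniformly over $\mathcal P_s$, for every $s\ge0$ and $B>1$.*

*(a) The eigenvalues of $V_n$ lie in a fixed compact subset of $(0,\infty)$, and $P(\|V_n-\Sigma\|\le\varepsilon)\to1$.*

*(b) There are numbers $\beta_n=\beta_n(F,G)=O(b_n)$ such that the law of*
$$
\Bigl(V_n,\ \sqrt n\,V_n^{-1/2}(\tilde\Theta_n-\Theta-\beta_n\mathbf e)\Bigr)
$$
*is within total variation distance $O(n^{-K})$ of the law of $(V_n,Z)$. Here $Z$ is bivariate standard normal and independent of $V_n$.*

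*Proof.* Appendix A.4. ∎

**Corollary 4.1.** *The orders in Theorem 3.2(a)–(c) are attained. Specifically, let $K\ge s+2$.*

*(a) The estimator $\tilde I_n$, truncated to $[0,1]$, has bias $O(b_n)$ uniformly over $\mathcal P_s$.*

*(b) The bound $L_n=\tilde I_n-z_{1-\alpha}\sqrt{V_{n,22}/n}$ has root-$n$ precision and $\operatorname{CE}_n=O(\delta_n)$.*

*(c) The ellipse*
$$
\bigl\{x:\ n(\tilde\Theta_n-x)^\top V_n^{-1}(\tilde\Theta_n-x)\le\chi^2_{2,1-\alpha}\bigr\}
$$
*is of order two and has $\operatorname{CE}_n=O(\delta_n^2)$. For every $q$ there are also regions of order $q$ with $\operatorname{CE}_n=O(\delta_n^q)$.*

*Proof.* Appendix A.5. ∎

The construction does not use $s$ or $B$. For a given $K$, the estimator, the bound and the ellipse are rate optimal simultaneously for all $s\le K-2$.

## 5 Discussion

The relative effect and the overlap index can both be estimated at the parametric rate, but they differ in how well inference can be calibrated. Exact informative bounds exist for $\theta$. For $I_2$, every informative procedure has a worst-case coverage error of at least polynomial size over a Hölder ball. The cause is the corner of $|2F-1|$ at the median. By contrast, the related functional $2P(X_1<Y<X_2)$ admits exact binomial inference from disjoint triples.

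The results have limits. Overcoverage counts as error, so they do not exclude conservative regions. They concern worst cases, and the unfavorable distributions change with $n$. The estimator of Theorem 4.1 establishes attainability and is not intended for small samples. Its error constants depend on $\varepsilon$, and we have not shown that the same orders hold with no loss of efficiency at all. It also remains open whether a conventional resampling method attains them.

## Appendix A: Proofs

### A.1 Preliminaries for the Lower Bounds

The functionals and the class $\mathcal P_s$ are invariant under a common increasing diffeomorphism. In A.2 and A.3 we may therefore take the sample space to be $(0,1)$. Since $r=(g/f)\circ F^{-1}$ and $B>1$, a pair belongs to $\mathcal P_s$ whenever $\|f-1\|_{\lceil s\rceil+1}$ and $\|g-1\|_s$ are small enough.

Fix three smooth functions that vanish near $0$ and $1$:

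- $e_0$ is symmetric about $1/2$, equals one on $[1/4,3/4]$, and has integral zero;
- $e_1$ is antisymmetric about $1/2$, vanishes on $[1/4,3/4]$, and has $\int_0^{1/2}e_1=1/4$;
- $e_2$ is symmetric about $1/2$, vanishes on $[1/4,3/4]$, and has integral one.

### A.2 Proof of Theorem 3.1

We use the classical fact that expectations are polynomials in the densities [10], together with a continuation argument in the tradition of Linnik [13].

Let $f$ be a polynomial density and $g$ a smooth, nowhere analytic density, both sufficiently close to $1$ in the above norms. Keep $G$ fixed and replace $F$ by
$$
F-te_0+z_1e_1+z_2e_2 .
$$
For small $(t,z)$ the pair stays in $\mathcal P_s$, and $\theta$ is affine in $(t,z)$. The contribution to $I_2$ from outside $[1/4,3/4]$ is also affine. Inside that interval the integrand is $1-2|F-1/2-t|$. Consequently
$$
I_2=u(t)+\ell(z),\qquad u''(t)=-4r(1/2+t),
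$$
where $\ell$ is linear and $r$ is the unperturbed slope. In particular, $u$ is nowhere analytic.

All these densities are bounded above and away from zero. The expectation of an integrable statistic is therefore a polynomial in $(t,z)$, which proves (a).

For (b), let $T$ be the test function. For integrable $f,g$ define
$$
A(f,g)=\int(T-\alpha)\prod_if(x_i)\prod_jg(y_j)\,dx\,dy .
$$
This is continuous in $L^1$ and polynomial on finite-dimensional affine spaces.

First suppose the unperturbed pair above has $\theta=1/2$. At the uniform pair, the parts of $(\theta,I_2)$ that are linear in $z$ equal $(z_2,z_1)$. They remain linearly independent nearby. Thus $(t,\ell)$ are affine coordinates on the parameter plane $\{\theta=1/2\}$. For small $t$, the points of the graph $\ell=1/2-u(t)$ are null pairs in $\mathcal P_s$, so $A$ vanishes on this graph.

A continuous function whose graph lies in the zero set of a nonzero polynomial is analytic outside a finite set. Hence $A$ vanishes on the whole plane, and in particular $A(f,g)=0$.

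Now let $f^*,g^*$ be polynomials with integral one and $\int y(1-y)g^*(y)\,dy\ne0$. Put $F^*(y)=\int_0^yf^*$. Take a smooth, nowhere analytic $\gamma_0$ with integral zero, and set
$$
g_{\tau,a}=1+\tau(g^*-1)+a\gamma_0,\qquad
F_{\tau,a}(y)=y+\tau(F^*(y)-y)+c(\tau,a)\,y(1-y).
$$
Choose $c(\tau,a)$ so that $\int F_{\tau,a}g_{\tau,a}=1/2$. It is a rational function with $c(0,0)=0$, and its denominator $\int y(1-y)g_{\tau,a}$ is nonzero at $(0,0)$ and $(1,0)$. We have shown that the rational function $A(F'_{\tau,a},g_{\tau,a})$ vanishes for small $\tau$ and small $a\ne0$. It therefore vanishes at $(1,0)$.

Finally, let $(f^*,g^*)$ converge in $L^1$ to an arbitrary pair of densities with $\theta=1/2$. Then $c(1,0)\to0$, and continuity of $A$ proves (b). ∎

### A.3 Proof of Theorem 3.2

**Step 1: a two-parameter family.** Fix an integer $q\ge1$ and put $K=q(s+2)$. Choose a smooth function $\Omega$ of period $q+1$ with $\Omega(l)=l$ for $l=0,\dots,q$. Choose a smooth $\chi$ supported in $(1/4,3/4)$ and equal to one on $[3/8,5/8]$. For $0<h\le1$, put $b=ah^{s+2}$ and
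$$
\gamma(y)=\frac b4\,\chi(y)\,\Omega\Bigl(\frac{y-1/2}{h}\Bigr),\qquad g=1+\gamma'',
$$
$$
F_{t,z}(y)=y-te_0(y)+(z+2t^2)e_1(y).
$$
We have $\|\gamma''\|_s\le Ca$ uniformly in $h$. Fix $a>0$ and $t_0\le1/8$ so small that all pairs with $|t|,|z|\le t_0$ belong to $\mathcal P_s$.

Direct integration gives $\int F_{t,z}\,dy=1/2$ and $\int|2F_{t,z}-1|\,dy=1/2-z$. On the support of $\gamma$ we have $F_{t,z}(y)=y-t$. Two integrations by parts give
$$
\int F_{t,z}\gamma''=0,\qquad\int|2F_{t,z}-1|\gamma''=4\gamma(1/2+t).
$$
Therefore
$$
\theta=\tfrac12,\qquad I_2=\tfrac12+z-b\,\Omega(t/h).\tag{A.1}
$$

**Step 2: an analytic bound.** For a statistic $0\le T\le1$, the function $A(t,z)=E_{t,z}T$ is a polynomial. Decrease $t_0$ so that $f=F'_{t,z}$ satisfies $\operatorname{Re}f\ge1/2$ also for complex $|t|,|z|\le t_0$. Then $|f|\le\operatorname{Re}f+(\operatorname{Im}f)^2$ and $\int\operatorname{Re}f=1$. Since $|\operatorname{Im}f|\le C(|\operatorname{Im}t|+|\operatorname{Im}z|)$,
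$$
|A(t,z)|\le\Bigl(\int|f|\Bigr)^n\le\exp\bigl\{C_0n(|\operatorname{Im}t|^2+|\operatorname{Im}z|^2)\bigr\}.\tag{A.2}
$$
The constant $C_0$ depends only on $e_0$ and $e_1$.

**Step 3: indistinguishable mixtures.** Put $k=\lceil K\log n\rceil$ and $R=\sqrt{k/n}$, and choose $h$ by $qkh=e^{-C_0-1}R$. Then $b\asymp b_n$.

Let $S$ be the sum of $k$ independent uniform variables on $\{0,\dots,q\}$. For $l=0,\dots,q$, let $\pi_l$ be the law of $t=hS$ given $S\equiv l\pmod{q+1}$. By (A.1),
$$
I_2=\tfrac12+z-lb\quad\text{on the support of }\pi_l .\tag{A.3}
$$
Given the residue, any $k-1$ of the summands are still independent and uniform. All $\pi_l$ thus have the same moments of order less than $k$.

For real $z$, Cauchy's inequality and (A.2) bound the coefficient of $t^j$ in $A(t,z)$ by $e^{C_0k}R^{-j}$. On $[0,qkh]$, the terms with $j\ge k$ therefore sum to at most $2e^{-k}$ in absolute value. For large $n$, all $T$ and all real $|z|\le t_0$, we obtain
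$$
\Bigl|\int E_{t,z}T\,d(\pi_l-\pi_0)(t)\Bigr|\le4n^{-K}.\tag{A.4}
$$

**Part (a).** Take $q=1$ and $z=0$. By (A.3) and (A.4),
$$
b\le2\sup_{\mathcal P_s}|ET_n-I_2|+4n^{-K}.
$$
Since $n^{-K}=o(b_n)$, the claim follows.

**Part (b).** Take $q=1$. Compare the coverage under $\pi_0$ and $\pi_1$, applying (A.4) to the event $\{L_n\le1/2+z-b\}$. This gives
$$
\int P_{t,z}\bigl(z-b<L_n-\tfrac12\le z\bigr)\,d\pi_0(t)\le2\operatorname{CE}_n+4n^{-K}.\tag{A.5}
$$
Fix $t$ in the support of $\pi_0$. By root-$n$ precision, the event $|L_n-1/2|\le x_0/\sqrt n$ has $P_{t,0}$-probability at least some $\eta>0$, uniformly in $t$ and large $n$.

Put $z_n=(x_0+1)/\sqrt n$. The variables $u_i=e_1'(X_i)/F'_{t,0}(X_i)$ are bounded and centered under $P_{t,0}$. For $|z|\le z_n$,
$$
\log\frac{dP_{t,z}}{dP_{t,0}}=\sum_i\log(1+zu_i)\ge-z_n\Bigl|\sum_iu_i\Bigr|-z_n^2\sum_iu_i^2 .
$$
By Chebyshev's inequality, all these likelihood ratios simultaneously exceed a constant $c>0$ with probability at least $1-\eta/2$.

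On the intersection of the two events, the values $z$ with $z-b<L_n-1/2\le z$ form an interval of length $b$ inside $[-z_n,z_n]$. Integrating (A.5) over $[-z_n,z_n]$ thus yields
$$
\tfrac12c\eta b\le2z_n(2\operatorname{CE}_n+4n^{-K}),
$$
which proves (b).

**Parts (c) and (d).** Put $\delta=\sqrt n\,b\asymp\delta_n$ and
$$
p_n(x)=\int P_{t,x/\sqrt n}\bigl((\tfrac12,\tfrac12)\in C_n\bigr)\,d\pi_0(t)-(1-\alpha).
$$
By (A.3) and (A.4), $|p_n(l\delta)|\le\operatorname{CE}_n+4n^{-K}$ for $l=0,\dots,q$. Cauchy's inequality on circles of radius $\sqrt j$, together with (A.2), gives $|p_n^{(j)}|/j!\le(e^{C_0}/\sqrt j)^j$ on any fixed real interval for large $n$.

Suppose $\operatorname{CE}_n=o(\delta_n^q)$ along a subsequence. Since $n^{-K}=o(\delta_n^q)$, the divided differences of $p_n$ of orders $0,\dots,q$ at these nodes tend to zero. Newton's interpolation formula then gives, along the subsequence and for every $x>0$,
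$$
\limsup|p_n(x)|\le\Bigl(\frac{e^{C_0}x}{\sqrt{q+1}}\Bigr)^{q+1}.\tag{A.6}
$$
On the other hand, (A.3) with $l=0$ shows that $\limsup p_n(x)\le\Gamma(x)-(1-\alpha)$.

For regions of order $q$, this is at most $-cx^q$, contradicting (A.6) for small $x$. This proves (c). For informative regions, fix $x$ with $\Gamma(x)<1-\alpha$, and choose $q$ so large that the right side of (A.6) is below $1-\alpha-\Gamma(x)$. The same contradiction proves (d). ∎

### A.4 Proof of Theorem 4.1

All bounds are uniform over $\mathcal P_s$. We call a quantity *negligible* if it is $O(n^{-c})$ for every $c$. An event holds *with overwhelming probability* if its complement has negligible probability. Put $w=n^{-2/5}$. For samples of size proportional to $n$, the Hoeffding and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities show that deviations of order $w$ have negligible probability. The same holds for relative deviations of Poisson counts with means proportional to $n$.

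We repeatedly use the following identity. If $M$ is Poisson with mean $\lambda$ and independent of the i.i.d. variables $Z_j$, then for bounded complex $u$,
$$
E\prod_{j\le M}\bigl(1+u(Z_j)/\lambda\bigr)=\exp\{Eu(Z_1)\}.\tag{A.7}
$$
Replacing complex exponentials by such products is a device familiar from McLeish [14].

**Step 1: splitting the samples.** Fix $\tau\in(0,1/4)$, and put
$$
J=\lceil4K+8\rceil,\qquad N=\lfloor\tau\min(m,n)/(J+1)\rfloor,\qquad\Lambda=N/2 .
$$
Set aside disjoint blocks $l=0,\dots,J$, each with $N$ observations from each sample and with empirical distributions $F_l,G_l$. Block $0$ is the *pilot*, and $E_0$ denotes conditional expectation given it.

For $l\ge1$, draw independent Poisson numbers $M_l$ with mean $\Lambda$. From the remaining observations take two *main samples*, of independent Poisson sizes with means $\lambda=(1-2\tau)n$ and $\mu=(1-2\tau)m$. If a count exceeds the number of observations available for it, return $\hat\Theta$. This has negligible probability, so in the analysis we may assume unlimited supplies of independent observations.

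**Step 2: smoothing the corner.** Let $\kappa$ be a real even Schwartz function whose Fourier transform $\hat\kappa$ is supported in $[-1,1]$ and equals one near zero. Put $h=(\Lambda\log n/20)^{-1/2}$, and let $\psi$ be the convolution of $|\cdot|$ with $h^{-1}\kappa(\cdot/h)$. Then
$$
\psi(x)=|x|+h\Psi(x/h),\qquad\Psi(x)=2\int_{|x|}^\infty(y-|x|)\kappa(y)\,dy .
$$
The function $\Psi$ decreases faster than any power. All its moments vanish, because all moments of $\kappa$ of positive order do. Define
$$
\beta_n=-h\int\Psi(v/h)\,dG=-\frac{h^2}{2}\int_{-1/h}^{1/h}\Psi(x)\,r\Bigl(\frac{1+hx}{2}\Bigr)dx .
$$
The Taylor polynomial of $r$ at $1/2$ contributes a negligible amount, and the Taylor remainder is $O(|hx|^s)$. Hence $\beta_n=O(h^{s+2})=O(b_n)$. Write $\Theta^*=\Theta+\beta_n\mathbf e$.

Since $\psi$ is even and $\psi''=2h^{-1}\kappa(\cdot/h)$,
$$
\psi(x)=\psi(0)+\frac1\pi\int\frac{1-\cos\omega x}{\omega^2}\,\hat\kappa(h\omega)\,d\omega .
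$$
Let $X_{lj}$ be the $X$-observations of block $l\ge1$. Define $\hat\psi_l(y)$ by replacing $\cos\omega x$ in this formula with the real part of
$$
\prod_{j\le M_l}\bigl(1+i\omega\operatorname{sgn}(y-X_{lj})/\Lambda\bigr).
$$
Put $\hat v_l(y)=\Lambda^{-1}\sum_{j\le M_l}\operatorname{sgn}(y-X_{lj})$. The product has modulus between $1$ and $\exp\{M_l\omega^2/(2\Lambda^2)\}$, and an argument of absolute value at most $|\omega\hat v_l(y)|$. Its real part thus differs from one by at most
$$
\exp\{M_l\omega^2/(2\Lambda^2)\}-1+\min\{2,\omega^2\hat v_l(y)^2/2\}.
$$
Integration over $|\omega|\le1/h$ gives
$$
|\hat\psi_l(y)|\le C\Bigl\{h+|\hat v_l(y)|+\frac{M_l}{h\Lambda^2}\exp\Bigl(\frac{M_l}{2h^2\Lambda^2}\Bigr)\Bigr\}.\tag{A.8}
$$
In particular, $E\|\hat\psi_l\|_\infty^2$ grows at most polynomially in $n$. Fubini's theorem and (A.7) yield
$$
E\hat\psi_l(y)=\psi(v(y)).
$$
If $M_l\le2\Lambda$, the last term in (A.8) is $O(n^{-9/20}\sqrt{\log n})=O(w)$. Thus, with overwhelming probability, $|\hat\psi_l|\le C(w+|v|)$ everywhere.

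**Step 3: linearization at the pilot.** Put
$$
v_0(y)=\int\operatorname{sgn}(y-x)\,dF_0(x),\qquad W=\{|v_0|\le2w\},\qquad\sigma=\operatorname{sgn}(v_0)\mathbf 1_{W^c}.
$$
With overwhelming probability, $\|v_0-v\|_\infty\le w$. In that case $\sigma v=|v|$ outside $W$, and
$$
\{|v|\le w\}\subset W\subset\{|v|\le3w\},\qquad G(W)\le3Bw .
$$
Define
$$
\varphi(x,y)=\bigl(\mathbf 1\{x<y\},\,1-\sigma(y)\operatorname{sgn}(y-x)\bigr)^\top,\qquad\Theta_0=\iint\varphi\,dF_0\,dG_0,
$$
$$
\xi(x)=\int\varphi(x,y)\,dG_0(y)-\Theta_0,\qquad\eta(y)=\int\varphi(x,y)\,dF_0(x)-\Theta_0 .
$$
For $l=1,\dots,J$, put
$$
D_l=\sqrt n\Bigl\{\iint\varphi\,d(F_l-F_0)\,d(G_l-G_0)-\mathbf e\int_W\hat\psi_l\,dG_l\Bigr\}.
$$
Given the pilot, the $D_l$ are i.i.d. Their mean $d=E_0D_l$ is obtained by replacing $F_l,G_l,\hat\psi_l$ with $F,G,\psi(v)$. When $\|v_0-v\|_\infty\le w$, expanding the double integral gives
$$
\Theta_0+\int\xi\,dF+\int\eta\,dG+\frac d{\sqrt n}=\Theta-\mathbf e\,h\int_W\Psi(v/h)\,dG .\tag{A.9}
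$$
The right side differs negligibly from $\Theta^*$, since $|v|/h\ge w/h\ge cn^{1/10}$ outside $W$.

With overwhelming probability,
$$
|d|+\max_l|D_l|\le C\sqrt n\,w^2=Cn^{-3/10}.\tag{A.10}
$$
Indeed, the function $y\mapsto\int\varphi(x,y)\,d(F_l-F_0)(x)$ depends only on $X$-observations and is $O(w)$ by DKW. Conditionally on these observations, Hoeffding's inequality bounds its integral against $G_l-G_0$ by $O(w^2)$. In the second term of $D_l$, both $\sup_W|\hat\psi_l|$ and $G_l(W)$ are $O(w)$. The same arguments apply to $d$.

**Step 4: the estimator.** List as $\zeta_1,\zeta_2,\dots$ the vectors $\sqrt n\,\xi(X)/\lambda$ and $\sqrt n\,\eta(Y)/\mu$ from the two main samples. Each has norm $O(n^{-1/2})$. Put
$$
S=\sum_j\zeta_j,\qquad\hat V=\sum_j\zeta_j\zeta_j^\top,
$$
$$
V=V_n=\frac n\lambda\int\xi\xi^\top dF_0+\frac n\mu\int\eta\eta^\top dG_0+\tau\,\mathrm{Id}.
$$
The matrix $V$ depends only on the pilot, and its eigenvalues lie in $[\tau,C]$. The functions $\xi,\eta$ are uniformly bounded and have uniformly bounded variation. DKW and Hoeffding's inequality therefore give, with overwhelming probability,
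$$
V-E_0\hat V=\tau\,\mathrm{Id}+O(w),\qquad V-\hat V=\tau\,\mathrm{Id}+O(w).\tag{A.11}
$$
Likewise, $\xi$ and $\eta$ are uniformly within $O(w)$ of the centered projections of $\varphi^\circ$ in Remark 2.1. Thus $V\to(1-2\tau)^{-1}\Sigma+\tau\,\mathrm{Id}$ in probability. As $\Sigma$ is bounded in terms of $\nu$ alone, a sufficiently small $\tau$ gives part (a).

For $t\in\mathbb R^2$, define
$$
\Pi(t)=\prod_j(1+it^\top\zeta_j),\qquad H(t)=\sum_{j=0}^J\frac1{j!}\prod_{l=1}^j(it^\top D_l),
$$
$$
\Phi(t)=e^{-t^\top Vt/2}\,\Pi(t)H(t).
$$
There is a real Schwartz function $\rho$ with $\Phi(t)=\int e^{it^\top x}\rho(x)\,dx$. Let $\mathcal B=\{x:|x|\le n\}$. Let $\tilde\rho$ be the probability density proportional to $\max(\rho,0)\mathbf 1_{\mathcal B}$, or the uniform density on $\mathcal B$ if this function vanishes. Draw $\Xi$ from $\tilde\rho$ and set
$$
\tilde\Theta_n=\Theta_0+\Xi/\sqrt n .
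$$
The construction uses the observations only through comparisons between them.

Let $\mathcal E$ be the event that $\|v_0-v\|_\infty\le w$, that (A.10) and (A.11) hold, and that there are at most $m+n$ vectors $\zeta_j$. By Markov's inequality, with overwhelming probability the pilot satisfies $E_0\mathbf 1_{\mathcal E^c}\le P(\mathcal E^c)^{1/2}$. Fix such a pilot. It satisfies all conditions in $\mathcal E$ that concern the pilot alone.

**Step 5: the mean of $\rho$ is almost Gaussian.** Given the pilot, $\Pi,D_1,\dots,D_J$ are independent. By (A.7), $E_0|\Pi(t)|^2=\exp(t^\top E_0\hat V\,t)$. Together with (A.8) and (A.11), this yields
$$
(E_0|\Phi(t)|^2)^{1/2}\le n^C(1+|t|)^Je^{-\tau|t|^2/4}.\tag{A.12}
$$
Expectation and Fourier inversion may therefore be interchanged. Moreover,
$$
E_0\Pi(t)=\exp\Bigl\{i\sqrt n\,t^\top\Bigl(\int\xi\,dF+\int\eta\,dG\Bigr)\Bigr\},\qquad
|E_0H(t)-e^{it^\top d}|\le|t^\top d|^{J+1}.
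$$
Write $x^*=\sqrt n(\Theta^*-\Theta_0)$, and let $\phi_V$ be the $N(0,V)$ density. By (A.9), (A.10), the choice of $J$ and Fourier inversion,
$$
\|E_0\rho-\phi_V(\cdot-x^*)\|_\infty=O(n^{-K-2}).\tag{A.13}
$$

**Step 6: $\rho$ is almost a probability density.** Work on $\mathcal E$, and put $\Delta=V-\hat V$. For $|t|\le\log n$,
$$
\log\Pi(t)=it^\top S+\tfrac12t^\top\hat Vt+\sum_{p\ge3}\frac{(-1)^{p-1}}p\sum_j(it^\top\zeta_j)^p .
$$
The term of degree $p$ is at most $Cn(C|t|/\sqrt n)^p$ in modulus. Truncate this series and its exponential at sufficiently high fixed orders, and multiply by $H$. This gives
$$
\Phi(t)=e^{it^\top S-t^\top\Delta t/2}\bigl\{1+Q(it)+O(n^{-K-2})\bigr\}.
$$
Here $Q$ is a real polynomial of bounded degree, with no constant term and with coefficients $O(n^{-3/10})$.

For every real $t$ we have $|\Pi(t)|\le e^{t^\top\hat Vt/2}$. By (A.11), both $|\Phi(t)|$ and $e^{-t^\top\Delta t/2}|1+Q(it)|$ therefore have negligible integrals over $|t|>\log n$. Fourier inversion gives, uniformly in $x$,
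$$
\rho(x)=\phi_\Delta(x-S)\{1+Q^*(x-S)\}+O(n^{-K-2}),
$$
where $Q^*$ also has bounded degree and coefficients $O(n^{-3/10})$.

The leading term integrates to one. For large $n$ it is positive on $|x-S|\le\log n$, and its absolute integral outside this disk is negligible. Since $|S|=O(\sqrt n)$, the disk lies in $\mathcal B$, which has area $\pi n^2$. Hence
$$
\|\tilde\rho-\rho\|_{L^1(\mathcal B)}=O(n^{-K})\quad\text{on }\mathcal E .
$$
By (A.12) and the Cauchy–Schwarz inequality, $E_0[\|\rho\|_\infty\mathbf 1_{\mathcal E^c}]$ is negligible. It follows that $E_0\|\tilde\rho-\rho\|_{L^1(\mathcal B)}=O(n^{-K})$.

The conditional density of $\Xi$ given the pilot is $E_0\tilde\rho$. By (A.13) and $|x^*|=O(\sqrt n)$, it is within $O(n^{-K})$ of $\phi_V(\cdot-x^*)$ in $L^1(\mathbb R^2)$. Since $V$ and $x^*$ are determined by the pilot and $(F,G)$, part (b) follows. ∎

### A.5 Proof of Corollary 4.1

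By Theorem 4.1, probabilities and bounded expectations may be computed, up to $O(n^{-K})$, as if
$$
\tilde\Theta_n=\Theta+\beta_n\mathbf e+n^{-1/2}V_n^{1/2}Z .
$$
For $K\ge s+2$, this error is smaller than $b_n$, $\delta_n$ and $\delta_n^2$.

(a) The variable $|v(Y)|$ has density at most $B$ on $[0,1]$. Thus $I_2\in[1/(2B),1-1/(2B)]$, and truncation has a negligible effect on the Gaussian mean.

(b) Conditionally on $V_n$, the coverage is $P(Z_1\le z_{1-\alpha}-\sqrt n\beta_n/\sqrt{V_{n,22}})=1-\alpha+O(\delta_n)$. Root-$n$ precision follows from the same representation.

(c) The ellipse contains $\Theta-x\mathbf e/\sqrt n$ when a noncentral $\chi^2_2$ variable is at most $\chi^2_{2,1-\alpha}$. Its noncentrality is $(x+\sqrt n\beta_n)^2(V_n^{-1})_{22}$. The probability is a smooth function of the noncentrality, with value $1-\alpha$ and negative derivative at zero. This gives both order two and $\operatorname{CE}_n=O(\delta_n^2)$.

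For general $q$, take $K\ge q(s+2)$. Let $\chi\ge0$ be a nonzero smooth function with compact support, and let $\phi$ be the standard normal density. Scale $\chi$ so that $u=(-1)^q\chi^{(q)}/\phi$ satisfies $|u|\le\min(\alpha,1-\alpha)$. Integration by parts gives
$$
Eu(Z_1+x)=x^qe^{-x^2/2}\int\chi(y)e^{xy}\,dy .
$$
Draw an independent uniform variable $U$, and include $(x_1,x_2)$ in the region when
$$
U\le1-\alpha-u\Bigl(\sqrt n(\tilde I_n-x_2)/\sqrt{V_{n,22}}\Bigr).
$$
By the preceding identity, these regions are of order $q$ and have $\operatorname{CE}_n=O(\delta_n^q)$. ∎
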